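\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rh}{\hat{R}_{mat}}

\begin{document}

\title{Tight Bounds on the Independence Required by\\ One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One permutation hashing, due to Li, Owen and Zhang, estimates the resemblance $R$ of two sets from the minima of $k$ bins. In very high dimensions even one permutation is too large to store, and a hash function takes its place. All $k$ bins then share one short seed, so their errors may be correlated. The standard way to control such correlations is $d$-wise independence. To obtain exponential error bounds, Dahlgaard, Knudsen, Rotenberg and Thorup suggested $d=O(k\log k)$.\\

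\noindent We determine, up to a constant factor in the exponent, the \textbf{worst-case failure probability under $d$-wise independence}. The bound is tight simultaneously in $d$, $k$, $R$, the (small) relative error $\eps$, and the size $f\geq k$ of the union. In particular, with the optimal number of bins and large sets, failure probability $\delta$ requires independence exactly $\Theta(\log(1/\eps)+\log(1/\delta))$.\\

\noindent The lower bound is an explicit hash function. It shows that the bins do not behave like $d$-wise independent samples. For large sets, multiplying the number of bins by any fixed power of $1/\eps$ leaves the failure probability at $e^{-\Theta(d)}$. For $f=\Theta(k)$, the exponent grows only as an iterated logarithm of the surplus of bins over the same range. The matching upper bound rests on a tail inequality for trimmed sums of polynomials which needs only their second moments.
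\end{abstract}

\section{Introduction}

One permutation hashing~\cite{LOZ} replaces the $k$ permutations of minwise hashing by a single one. Among the benefits listed in~\cite{LOZ} is that far fewer random numbers are needed. This paper asks how much further the randomness can be reduced.

\subsection{One Permutation Hashing}

We follow the notation of~\cite{LOZ}. For sets of keys $S_1,S_2\subseteq\Omega=\{0,\dots,D-1\}$, write
\[
a=|S_1\cap S_2|,\qquad f=|S_1\cup S_2|,\qquad R=a/f .
\]
Let $h:\Omega\to[0,1)$ be a random function and cut $[0,1)$ into $k$ equal bins. The sketch of a set records its smallest hash value in each bin. Let $N_{emp}$ count the bins that are empty for both sets, and let $N_{mat}$ count the bins in which the two minima exist and agree. The estimator is
\begin{align}
\Rh=\frac{N_{mat}}{k-N_{emp}} .
\end{align}
A fully random $h$ gives the variable-length scheme of~\cite[Sec.~7]{LOZ}. Then $\Rh$ is unbiased, with variance about $R(1-R)/k$ when $f\gg k$. Throughout, we assume $f\geq k\geq2$, so that the sketch has no more entries than the union. All logarithms are natural unless a base is shown.

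\subsection{The Cost of the One Permutation}

When $D=2^{64}$, a fully random function is not available, and~\cite{LOZ} proposes universal hashing instead. We call $h$ \emph{$d$-wise independent} if the values of any $d$ or fewer distinct keys are independent and uniform. We always take $d\geq2$, so ties have probability zero. Over a finite field, a random polynomial with $d$ coefficients has this property, and $d$ governs both its memory and its evaluation time. Finite ranges are treated in Sec.~\ref{sec_choose}.

With $k$ permutations, each sample has its own seed, and it is enough to control the bias of one sample. With one permutation, an unlucky seed can push all $k$ bins in the same direction. The quantity of interest is therefore
\begin{align}
p(d)=\sup\left\{\PP\left(|\Rh-R|>\eps R\right):\ h\text{ is $d$-wise independent}\right\}.
\end{align}

\subsection{Our Result: The Exact Trade-off}

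Let $\lambda=f/k$ be the average number of keys per bin. Define
\begin{align}\label{eqn_par}
L=\log\frac1\eps,\qquad d_0=\frac{L}{\log(e+L/\lambda)},\qquad d_*=\min\{d,\ \eps^2Rk\},\qquad \Lambda=\log\frac{\eps^2Rk}{d_*},
\end{align}
and
\begin{align}\label{eqn_Psi}
\Psi=d_*\left(\log\left(e+\frac{\Lambda}{\lambda}\right)+\frac{\Lambda}{d_0}\right).
\end{align}
The parameter $\Lambda\geq0$ measures the surplus of bins. It is zero when $d\geq\eps^2Rk$, and then $\Psi=\eps^2Rk$ is the usual Chernoff exponent. The letters $C$ and $c$ denote positive absolute constants, which may differ between statements.

\begin{theorem}\label{thm_upper}
Assume $R>0$, $0<\eps\leq1/2$ and $d\geq Cd_0$. Then
\[
p(d)\leq Ce^{-c\Psi}.
\]
\end{theorem}

\begin{theorem}\label{thm_lower}
Assume $0<R\leq1/2$, $0<\eps\leq e^{-26}$ and $\eps^2Rk\geq C$. Then, for every $d\geq2$,
\[
p(d)\geq\frac14e^{-C\Psi}.
\]
If moreover $d<d_0/26$, then $p(d)\geq1-C/(\eps^2Rk)$.
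\end{theorem}

Thus, below a threshold of order $d_0$ the estimator can fail almost always, and above it $p(d)=e^{-\Theta(\Psi)}$. Both theorems hold for every pair of sets with the given $f$ and $R$. For $R>1/2$, exchanging the roles of the intersection and the symmetric difference gives the same results with $1-R$ in place of $R$, both in the error $\eps R$ and in (\ref{eqn_par}).

\subsection{Summary of the Consequences}

\begin{itemize}
\item Take $k=\Theta(\log(1/\delta)/(\eps^2R))$, as a fully random function would require. Then failure probability $\delta$ needs independence exactly $\Theta(d_0+\log(1/\delta))$. Since $d_0\leq\log(1/\eps)$, the dependence on $1/\eps$ is exponentially smaller than in $k\log k$.

\item For large sets ($\lambda\geq L$) and $Cd_0\leq d\leq\eps^2Rk$, the exponent is
\[
\Theta\left(d\left(1+\frac{\log(\eps^2Rk/d)}{\log(1/\eps)}\right)\right).
\]
An average of $d$-wise independent indicators has exponent $\Omega(d(1+\log(\eps^2Rk/d)))$~\cite{BR,SSS}. One permutation hashing is therefore worse by a factor of up to $\log(1/\eps)$, and this loss cannot be avoided.

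\item For $f=\Theta(k)$, where empty bins are common, the threshold drops to $\Theta(L/\log L)$. In the range $2\leq\Lambda\leq L$ the exponent is $\Theta\left(d\log\log(\eps^2Rk/d)\right)$.

\item For constant $R$, the mean square error $O(1/k)$ of~\cite{LOZ} is guaranteed exactly when $d$ is at least of order $\log k/\log(e+\lambda^{-1}\log k)$.
\end{itemize}

The results are asymptotic, and our constants are far too large to guide the choice of $d$ in an implementation. The lower bound concerns what independence alone guarantees. A particular family, such as polynomials, might do better.

\subsection{Related Work}

For a single minimum, Indyk~\cite{Indyk} showed that $O(\log(1/\eps))$-wise independence gives relative bias $\eps$. P\u{a}tra\c{s}cu and Thorup~\cite{PT} proved that this is necessary, by fixing the parity of the number of keys in half of an interval. For large sets, our threshold $d_0$ is this known phenomenon. Our bounds for one bin follow Indyk's combination of inclusion--exclusion and moment estimates, and our construction starts from the parity idea of~\cite{PT}. The new part is the joint behavior of the $k$ bins, that is, both sides of the exponent (\ref{eqn_Psi}).

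The closest work is by Dahlgaard, Knudsen, Rotenberg and Thorup~\cite{DKRT}. They identified the correlation between bins as the main obstacle, and remarked without proof that $O(k\log k)$-wise independence appears to overcome it. They then proved concentration for a specific scheme, mixed tabulation. That scheme runs in constant time, which polynomials do not. On the other hand, it uses tables with $\Omega(k\log k)$ entries, and its failure bound has an additive term that is inverse polynomial in the table size. Theorem~\ref{thm_upper} applies to every $d$-wise independent family and needs only $O(\log(1/(\eps\delta)))$ words of seed.

Kane, Nelson and Woodruff~\cite{KNW} showed that $O(\log(k/\eps)/\log\log(k/\eps))$-wise independence approximately preserves the mean and variance of the number of nonempty bins at bounded load. This gives a Chebyshev bound, whereas Lemma~\ref{lem_counts} below gives an exponential one. Chen, Huang, Li and Wang~\cite{CHLW} recently showed that $O(s+\log(1/\eps))$-wise independence makes the set of the $s$ smallest keys nearly uniform. That cost is linear in the number of keys sampled, and here about $k$ keys are sampled. Thorup~\cite{Thorup} showed that the bottom-$k$ sketch, which is not aligned, already works with pairwise independence.

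Elementary symmetric polynomials were used for tail bounds by Schmidt, Siegel and Srinivasan~\cite{SSS}. Gopalan, Meka, Reingold, Trevisan and Vadhan~\cite{GMRTV} applied them to mean-zero variables, and Gopalan and Yehudayoff~\cite{GY} did so assuming only bounded variances. For independent samples, it is known that trimming gives sub-Gaussian accuracy from second moments~\cite{LM}. Lemma~\ref{lem_trim} draws on both ideas, in a setting where only low-degree polynomials have known expectations.

\section{Colored Points and Polynomials}

\subsection{The Poisson Model}

Color the keys of $S_1\cap S_2$ red and the other keys of $S_1\cup S_2$ blue. Multiply all hash values by $f$, so that each bin becomes a copy of $[0,\lambda)$ containing colored points. A bin is matched exactly when it is nonempty and its first point is red.

We compare this with the \emph{Poisson model}, in which the red and blue points are independent Poisson processes of intensities $R$ and $1-R$. We write $E^*$ and $\|\cdot\|$ for the expectation and the $L_2$ norm in that model. There, different bins are independent.

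A \emph{polynomial of degree at most $m$} is a function of a configuration $\omega$ of colored points of the form
\[
F(\omega)=\sum_{U\subseteq\omega,\ |U|\leq m}u(U),
\]
with $u$ bounded and measurable. For example, the number of red points in an interval has degree one. The degree of a product is at most the sum of the degrees.

We split the bins into two \emph{halves}, of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Each has at most $2k/3$ bins.

\begin{lemma}\label{lem_poisson}
Let $F\geq0$ depend only on the points in one half. Assume either that $h$ is fully random, or that $h$ is $d$-wise independent and $F$ is a polynomial of degree at most $d$. Then
\[
E(F)\leq9E^*(F).
\]
\textbf{Proof:}\ See Appendix~\ref{app_poisson}. $\Box$
\end{lemma}

\subsection{The Meaning of the Exponent}

Define
\[
G(x)=\log(e+x/\lambda),\qquad \phi(x)=xG(x),\qquad \Gamma_m=G(m)+\frac{\Lambda}{m},\qquad \Gamma=G(\Lambda)+\frac{\Lambda}{d_0},
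\]
so that $\Psi=d_*\Gamma$. Informally, interactions among $m$ keys of one bin affect the result of that bin by $e^{-\Theta(\phi(m))}$. They can cause an error $\eps$ only if $\phi(m)=O(L)$, and they can then do so with probability $e^{-\Theta(d_*\Gamma_m)}$. The next lemma says that $\Gamma$ is, up to constants, the least $\Gamma_m$ over such $m$.

\begin{lemma}\label{lem_calc}
(a) If $m\geq1$ and $\phi(m)\leq60L$, then $m\leq120d_0$ and $\Gamma\leq121\,\Gamma_m$.

(b) If $L\geq26$, there are integers $m_1,m_2\geq1$ with $13\phi(m_1)\leq L$ and $13\phi(m_2)\leq L$ such that
\[
m_1\geq d_0/26,\qquad \Gamma_{m_2}\leq26\,\Gamma .
\]
\textbf{Proof:}\ See Appendix~\ref{app_calc}. $\Box$
\end{lemma}

We will also use two simple bounds, valid for $\eps\leq1/2$:
\begin{align}\label{eqn_simple}
d_0\geq1/2,\qquad 1\leq\Gamma\leq1+3\Lambda .
\end{align}

\section{Theoretical Analysis under Limited Independence}

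A natural plan is to replace each bin by a polynomial of degree $O(d_0)$ and to take a high moment of the sum. The difficulty is that these polynomials are very large on crowded bins, so their high moments are large too. We avoid high moments by discarding a few bins. This is harmless, because each bin contributes at most one to $N_{mat}$.

\subsection{Polynomial Bounds for a Single Bin}

Let $X$ be the indicator that a given bin is matched. Note that $E^*(X)=R(1-e^{-\lambda})$.

\begin{lemma}\label{lem_sandwich}
For every integer $m\geq2$ there are polynomials $X_m^-$ and $X_m^+$ of the points in the bin, of degree at most $256m$, such that $X_m^-\leq X\leq X_m^+$ and
\begin{align}
E^*\left(X_m^+-X_m^-\right)\leq200\,R\,e^{-\phi(m)},\qquad \left\|X_m^+-X_m^-\right\|\leq200\sqrt{R}\,e^{-\phi(m)} .
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_sandwich}. $\Box$
\end{lemma}

\subsection{Concentration of Trimmed Sums}

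\begin{lemma}\label{lem_trim}
Let $h$ be $d$-wise independent, let $J$ be a half, and let $t\geq1$ be an integer. For $j\in J$, let $z_j$ be a polynomial of the points in bin $j$, of degree at most $d/(6t)$. Assume
\[
E^*(z_j)=0,\qquad \sum_{j\in J}E^*(z_j^2)\leq v\leq t .
\]
Let $H=\{j\in J:|z_j|>1\}$. Then, with probability at least $1-18(v/t)^t$,
\begin{align}\label{eqn_trim}
|H|<2t\qquad\text{and}\qquad\Big|\sum_{j\in J\setminus H}z_j\Big|<4t .
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_trim}. $\Box$
\end{lemma}

Under $h$, the $z_j$ need not even be pairwise independent, and their truncations are not of low degree. The proof instead exhibits two nonnegative polynomials of small mean, one of which is large whenever (\ref{eqn_trim}) fails.

\subsection{The Numbers of Matched Bins and Jointly Empty Bins}

We write the polynomial of a bin as a telescoping sum over the scales $m=2,4,8,\dots$, and apply Lemma~\ref{lem_trim} at scale $m$ with $t$ proportional to $d_*/m$. Higher scales allow a smaller $t$, but their variances are exponentially small in $m$, which compensates.

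\begin{lemma}\label{lem_counts}
Under the assumptions of Theorem~\ref{thm_upper}, every $d$-wise independent $h$ satisfies
\begin{align}\label{eqn_mat}
&\PP\left(\left|N_{mat}-Rk(1-e^{-\lambda})\right|>\eps Rk/6\right)\leq Ce^{-c\Psi},\\\label{eqn_emp}
&\PP\left(\left|N_{emp}-ke^{-\lambda}\right|>\eps k/6\right)\leq Ce^{-c\Psi}.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_counts}. $\Box$
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm_upper}:}\ We have $1-e^{-\lambda}\geq1-1/e>5/8$. Outside the two events of Lemma~\ref{lem_counts}, $N_{mat}$ and $k-N_{emp}$ are therefore within factors $1\pm\eps/3$ of $Rk(1-e^{-\lambda})$ and $k(1-e^{-\lambda})$, respectively. Their ratio is then within a factor $1\pm\eps$ of $R$. $\Box$

\section{A Hash Function That Attains the Bound}

\subsection{An Example}

Suppose the first red point of a bin is at position $y$, and exactly three blue points lie in $[0,2y)$. Give each of them the sign $-$ if it is before $y$ and $+$ if it is after. The bin is matched only for the pattern $+++$. Now allow only the four patterns
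\[
(-,+,+),\qquad(+,-,+),\qquad(+,+,-),\qquad(-,-,-).
\]
Any two signs are still independent and fair, but the bin is never matched.

For $d\geq3$ this restriction can be detected, so we cannot impose it all the time. We will impose it on many bins at once, with a small probability, by using a linear code. Because one must examine all the signs of a bin to learn their product, the code needs much less independence than $d$. We also shorten the code, by controlling only a majority vote in each group of bins. The groups are made as large as an error of $\eps$ permits.

\subsection{The Construction}

Assume $0<R\leq1/2$ and $\eps^2Rk\geq1$. Fix an integer $m\geq1$ with $13\phi(m)\leq L$, and put
\[
\alpha=e+m/\lambda,\qquad \gamma=\alpha^{-13m}=e^{-13\phi(m)}\geq\eps,\qquad n_0=\alpha^{-8m}Rk .
\]
Let $g$ be the largest odd integer not exceeding $(\gamma/\eps)^2$, and let $n=\lfloor n_0/g\rfloor$. Since $(\gamma/\eps)^2/3\leq g\leq\gamma^2Rk\leq n_0$,
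\begin{align}\label{eqn_n}
\frac{n_0}{2g}\leq n\leq \bar n:=\frac{3\eps^2Rk}{\gamma^2}.
\end{align}
Let $t=\lfloor d/m\rfloor$. Let $A$ be an $n\times r$ matrix over $\mathbb{F}_2$ in which any $t$ or fewer rows are linearly independent. If $t=0$ we allow $r=0$. Draw a fully random function $h_0$ and, independently, a uniform vector $\xi\in\mathbb{F}_2^r$. We obtain $h$ from $h_0$ as follows.

\begin{enumerate}
\item Call a bin \emph{active} if it has a red point, its first red point is at a position $y\leq\min\{m,\lambda\}/2$, and $[0,2y)$ contains exactly $m$ blue points. If fewer than $n_0$ bins are active, set $h=h_0$ and stop.

\item Select the first $ng$ active bins and divide them, in order, into $n$ groups of $g$. In a selected bin, each of the $m$ blue keys in $[0,2y)$ has \emph{sign} $-1$ if it lies in $[0,y)$, and $+1$ otherwise. The \emph{parity} of the bin is the product of its signs. The \emph{vote} of a group is the majority of its $g$ parities.

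\item Independently for each group $i$, redraw its $gm$ signs uniformly among the patterns with vote $-(-1)^{(A\xi)_i}$. Move each key whose sign has changed by $y$, into the other half of its interval $[0,2y)$. All other keys of $\Omega$ keep their values.
\end{enumerate}

\begin{lemma}\label{lem_indep}
The function $h$ is $d$-wise independent.\\
\textbf{Proof:}\ See Appendix~\ref{app_indep}. $\Box$
\end{lemma}

When $\xi=0$, every vote is $-1$ and the estimate is too low.

\begin{lemma}\label{lem_bias}
For the function $h$,
\begin{align}
\PP\left(\Rh<(1-\eps)R\right)\geq2^{-r}\left(1-\frac{C}{\eps^2Rk}\right).
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_bias}. $\Box$
\end{lemma}

\subsection{The Choice of Parameters}

\noindent\textbf{Proof of Theorem~\ref{thm_lower}:}\ Take $m_1$ and $m_2$ from Lemma~\ref{lem_calc}(b). If $d<d_0/26$, choose $m=m_1$. Then $t=0$ and we may take $r=0$, which proves the second claim. For the first claim, the bracket in Lemma~\ref{lem_bias} is at least $1/2$, so it suffices to achieve $2^r\leq2e^{C\Psi}$.

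Suppose $d>\eps^2Rk$, so that $\Psi=\eps^2Rk$. Choose $m=1$, which is allowed because $13\phi(1)\leq26\leq L$, and let $A$ be the identity matrix. By (\ref{eqn_n}), $r=n\leq3(e+1)^{26}\Psi$.

Suppose $d\leq\eps^2Rk$, and choose $m=m_2$. If $t=0$, take $r=0$. Otherwise, let $r$ be the least integer with $2^r>\sum_{i\leq t}\binom ni$. We can then choose the rows of $A$ one at a time, each avoiding all sums of fewer than $t$ earlier rows. We have $n\leq\bar n$ and $t\leq d/m\leq\bar n$, and $(e\bar n/x)^x$ increases on $(0,\bar n]$. Hence
\[
2^r\leq2\left(\frac{e\bar n}{t}\right)^t\leq2\left(\frac{e\bar nm}{d}\right)^{d/m}.
\]
Also $\log(e\bar nm/d)=\log(3em)+\Lambda+26\phi(m)\leq29m\Gamma_m$. Thus $2^r\leq2e^{29d\Gamma_m}\leq2e^{754\Psi}$. $\Box$

\section{Choosing the Hash Function}\label{sec_choose}

\subsection{The Independence Needed for a Given Accuracy}

\begin{corollary}\label{cor_main}
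(a) Let $K$ be a sufficiently large constant and let $\delta$ be sufficiently small. Assume $0<R\leq1/2$, $\eps\leq e^{-26}$ and $K\log(1/\delta)\leq\eps^2Rk\leq2K\log(1/\delta)$. The least $d$ with $p(d)\leq\delta$ is
\[
\Theta\left(d_0+\log(1/\delta)\right).
\]
(b) Assume $1/4\leq R\leq1/2$ and $k\geq C$, and let $d_1=\log k/G(\log k)$. If $d\geq Cd_1$, every $d$-wise independent function gives $E(\Rh-R)^2=O(1/k)$. If $d\leq cd_1$, some $d$-wise independent function gives $E(\Rh-R)^2=\Omega(1/\sqrt k)$.\\
\textbf{Proof:}\ See Appendix~\ref{app_cor}. $\Box$
\end{corollary}

\subsection{Hash Values of Finite Length}

\begin{lemma}\label{lem_finite}
Let $Q\geq f^3$ be a multiple of $k$. The bound of Theorem~\ref{thm_upper} also holds for $d$-wise independent functions into $\{0,\dots,Q-1\}$, with bins of $Q/k$ consecutive values.\\
\textbf{Proof:}\ See Appendix~\ref{app_finite}. $\Box$
\end{lemma}

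For example, let $k\geq C\log(2/\delta)/(\eps^2R)$ be a power of two, and let $Q$ be the least power of two with $Q\geq D^3$. A random polynomial over $\mathbb{F}_Q$ with $O(\log(1/(\eps\delta)))$ coefficients then gives relative error $\eps$ with probability $1-\delta$. Its seed has $O(\log(1/(\eps\delta))\log D)$ bits, however large $k$ is.

\section{Conclusion}

We have determined how the reliability of one permutation hashing depends on the independence of its hash function. Independence $O(\log(1/\eps)+\log(1/\delta))$ recovers the guarantee of a fully random function, up to a constant factor in $k$. An explicit construction shows that neither the threshold nor the exponent can be improved by more than a constant factor. We have not treated $f<k$, or the fixed-length scheme driven by a $d$-wise independent permutation.

\appendix

\section{Proof of Lemma~\ref{lem_poisson}}\label{app_poisson}

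A polynomial of degree at most $d$ is a sum of functions of at most $d$ hash values each. Its expectation is therefore the same for all $d$-wise independent functions, and we may assume $h$ is fully random.

Let $q\leq2/3$ be the fraction of the bins that lie in the half, and consider a color with $n\geq1$ keys. The number of its points in the half is binomial $(n,q)$ under $h$, and Poisson with mean $nq$ in the Poisson model. In both models the colors are independent, and the positions are independent and uniform given the counts. It suffices to show that each binomial probability is at most three times the corresponding Poisson probability.

Let $Z_1,Z_2$ be independent Poisson variables with means $nq$ and $\mu=n(1-q)\geq n/3$. The binomial probability of $i$ equals
\[
\PP(Z_1=i)\,\frac{\PP(Z_2=n-i)}{\PP(Z_1+Z_2=n)} .
\]
By Stirling's inequality, the denominator is at least $1/(e\sqrt n)$. By Fourier inversion and $1-\cos\theta\geq2\theta^2/\pi^2$ on $[-\pi,\pi]$,
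\[
\PP(Z_2=n-i)\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos\theta)}d\theta\leq\sqrt{\frac{\pi}{8\mu}} .
\]
The fraction is thus at most $e\sqrt{3\pi/8}<3$.

\section{Proof of Lemma~\ref{lem_calc}}\label{app_calc}

The function $G$ is increasing, $G\geq1$, and $G(Kx)\leq G(x)+\log K$ for $K\geq1$. Consequently,
\begin{align}\label{eqn_double}
x\leq\phi(x),\qquad \phi(2x)\leq4\phi(x),\qquad G(x)\leq G(\phi(x))\leq2G(x).
\end{align}
Let $\psi(x)=x/G(x)$. It is increasing, because $xG'(x)<1\leq G(x)$. We have $d_0=\psi(L)$ and $\psi(Kx)\leq K\psi(x)$ for $K\geq1$. By (\ref{eqn_double}), $x/2\leq\psi(\phi(x))\leq x$.

(a) We have $m\leq2\psi(\phi(m))\leq2\psi(60L)\leq120d_0$, so $\Lambda/d_0\leq120\Gamma_m$. Since $e+\Lambda/\lambda\leq(e+m/\lambda)(1+\Lambda/m)$, we also have $G(\Lambda)\leq\Gamma_m$. Add the two bounds.

(b) For $x\geq2$, let $m(x)$ be the largest integer with $\phi(m(x))\leq x$. Since $\phi(1)\leq\log(e+1)<2$, we have $1\leq m(x)\leq x$. Also $\phi(2m(x))>x$, and applying $\psi$ gives $2m(x)\geq\psi(x)$.

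Take $m_1=m(L/13)$. Then $m_1\geq\psi(L/13)/2\geq d_0/26$.

Take $m_2=m(\min\{\Lambda+2,L/13\})$. Then $G(m_2)\leq G(\Lambda+2)\leq2G(\Lambda)$. If $\Lambda+2\geq L/13$, then $m_2=m_1$ and $\Lambda/m_2\leq26\Lambda/d_0$. Otherwise, $\Lambda/m_2\leq2\Lambda/\psi(\Lambda+2)\leq4G(\Lambda)$. In both cases $\Gamma_{m_2}\leq26\Gamma$.

\section{Proof of Lemma~\ref{lem_sandwich}}\label{app_sandwich}

Put $w=\min\{\lambda,16m\}$, $s=256m$ and $\beta=w/(16m)\leq1$. Since $e+m/\lambda\leq e+1/(16\beta)\leq3/\beta$,
\begin{align}\label{eqn_beta}
(\beta/3)^m\leq e^{-\phi(m)} .
\end{align}
Let $N(y)$ be the number of points of the bin in $[0,y)$. Then $X=\sum_y1\{N(y)=0\}$, where $y$ runs over the positions of the red points. We treat $y<w$ and $y\geq w$ separately.

\medskip\noindent\textbf{Red points before $w$.} Define the polynomial
\[
P=\sum_{\text{red }y<w}\ \sum_{i=0}^{s-2}(-1)^i\binom{N(y)}{i}.
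\]
By the Bonferroni inequalities, the inner sum differs from $1\{N(y)=0\}$ by at most $\binom{N(y)}{s-1}$. Let $N=N(w)$, and let $N_{red}$ be the number of red points in $[0,w)$. The total error is at most
\[
B_1=N_{red}\binom{N-1}{s-1},
\]
taken to be zero if $N=0$. This counts the $s$-subsets of the points in $[0,w)$ with one marked red member, so it is a polynomial of degree at most $s$.

We have $E^*(N_{red}^2\mid N)\leq RN^2$, and hence $E^*(B_1^2)\leq Rs^2E^*\binom Ns^2$. Counting pairs of $s$-subsets by the size $s+i$ of their union,
\[
E^*\binom Ns^2=\sum_{i=0}^s\frac{w^{s+i}}{i!^2(s-i)!}=\frac{w^s}{s!}\sum_{i=0}^s\binom si\frac{w^i}{i!}\leq\left(\frac{2ew}{s}\right)^se^w\leq\left(\frac{e^{17/16}\beta}{8}\right)^s\leq\left(\frac\beta2\right)^s .
\]
Now $s^22^{-s}\leq9^{-m}$, and $B_1$ is a nonnegative integer. By (\ref{eqn_beta}),
\begin{align}\label{eqn_B1}
E^*(B_1)\leq E^*(B_1^2)\leq Re^{-2\phi(m)} .
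\end{align}

\medskip\noindent\textbf{Red points after $w$.} If $\lambda\leq16m$ there are none, and we set $B_2=0$. Otherwise $\beta=1$. For each $\ell\geq0$ with $y_\ell=16m\cdot2^\ell<\lambda$, let $\nu_\ell$ be the number of red points of the bin in $[y_\ell,2y_\ell)$. Define
\[
B_2=\sum_\ell\nu_\ell\left(1-\frac{N(y_\ell)}{y_\ell}\right)^{2m}.
\]
This is a nonnegative polynomial of degree at most $2m+1$. It is at least one if the first point of the bin is red and lies in $[w,\lambda)$.

Let $Z$ be Poisson with mean $y$, let $0<q\leq y$, and put $\theta=\sqrt{q/y}\leq1$. From $|x|^q\leq(q/(e\theta))^qe^{\theta|x|}$ and $Ee^{\pm\theta(Z-y)}\leq e^{y\theta^2}$, we obtain $E|1-Z/y|^q\leq2(q/y)^{q/2}$. With $q=4m$ this gives
\[
\left\|\left(1-N(y_\ell)/y_\ell\right)^{2m}\right\|\leq\sqrt2\cdot2^{-(\ell+2)m}.
\]
In the Poisson model $\nu_\ell$ is independent of $N(y_\ell)$, with $E^*(\nu_\ell)\leq Ry_\ell$ and $E^*(\nu_\ell^2)\leq2Ry_\ell^2$. Since $m\geq2$,
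\begin{align}\label{eqn_B2}
\max\left\{\frac{E^*(B_2)}{R},\frac{\|B_2\|}{\sqrt R}\right\}\leq\sum_{\ell\geq0}2y_\ell\,2^{-(\ell+2)m}\leq64m4^{-m}\leq81\cdot3^{-m}\leq81e^{-\phi(m)} .
\end{align}

Finally, set $X_m^\pm=P\pm(B_1+B_2)$. The lemma follows from (\ref{eqn_B1}) and (\ref{eqn_B2}).

\section{Proof of Lemma~\ref{lem_trim}}\label{app_trim}

Let $\sigma_s$ denote the elementary symmetric polynomial of degree $s$, and let $b_j=\min\{z_j^2,1\}$.

\medskip\noindent\textbf{Step 1: the truncated squares.} Suppose $\sum_jb_j\geq2t$. Since every $b_j\leq1$, summing over ordered tuples of distinct indices gives
\[
t!\,\sigma_t\left((z_j^2)_{j\in J}\right)\geq t!\,\sigma_t\left((b_j)_{j\in J}\right)\geq\prod_{i=0}^{t-1}(2t-i)\geq t^t .
\]
The left side is a nonnegative polynomial of degree at most $d$, and its mean in the Poisson model is at most $v^t$. By Lemma~\ref{lem_poisson} and Markov's inequality, $\PP(\sum_jb_j\geq2t)\leq9(v/t)^t$. Outside this event,
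\begin{align}\label{eqn_step1}
|H|+\sum_{j\in J\setminus H}z_j^2<2t .
\end{align}

\medskip\noindent\textbf{Step 2: a deterministic inequality.} We claim that
\begin{align}\label{eqn_newton}
|x_j|\leq1,\quad\sum_jx_j^2\leq2t,\quad\Big|\sum_jx_j\Big|\geq4t\qquad\Longrightarrow\qquad|\sigma_t(x)|\geq\frac{(2t)^t}{t!}.
\end{align}
Let $p_i=\sum_jx_j^i$. After changing all signs if necessary, $p_1\geq4t$. Also $|p_i|\leq2t$ for $i\geq2$. We show by induction that $s\sigma_s\geq2t\sigma_{s-1}$ for $1\leq s\leq t$. By the earlier cases, each term of $1=\sigma_0,\sigma_1,\dots,\sigma_{s-1}$ is at least twice the previous one. Hence these terms are positive and $\sigma_0+\dots+\sigma_{s-2}\leq\sigma_{s-1}$. Newton's identity gives
\[
s\sigma_s=\sum_{i=1}^s(-1)^{i-1}p_i\,\sigma_{s-i}\geq4t\sigma_{s-1}-2t(\sigma_0+\dots+\sigma_{s-2})\geq2t\sigma_{s-1}.
\]
Multiplying over $s$ proves (\ref{eqn_newton}).

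\medskip\noindent\textbf{Step 3: summing over the possible sets $H$.} Consider
\[
F=\sum_{K\subseteq J,\ |K|<2t}\ \Big(\prod_{j\in K}z_j^2\Big)\,\sigma_t\left((z_j)_{j\in J\setminus K}\right)^2 .
\]
Every term is nonnegative, and each monomial has at most $6t$ factors $z_j$. Thus $F$ has degree at most $d$. In the Poisson model the $z_j$ are independent with mean zero, so distinct monomials of $\sigma_t$ are orthogonal. Therefore
\[
E^*(F)\leq\frac{v^t}{t!}\prod_{j\in J}\left(1+E^*(z_j^2)\right)\leq\frac{e^tv^t}{t!}.
\]
Suppose (\ref{eqn_step1}) holds and $|\sum_{j\in J\setminus H}z_j|\geq4t$. By (\ref{eqn_newton}), the term $K=H$ alone shows that $F\geq(2t)^{2t}/t!^2$. By Lemma~\ref{lem_poisson} and Markov's inequality, this has probability at most
\[
\frac{9\,e^tv^t\,t!}{(2t)^{2t}}\leq9\left(\frac{ev}{4t}\right)^t\leq9\left(\frac vt\right)^t .
\]
Adding the probability from Step 1 gives the lemma.

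\section{Proof of Lemma~\ref{lem_counts}}\label{app_counts}

Put $\kappa=Rk$ and $\eta=\eps/60$. We take the constant in $d\geq Cd_0$ to be at least $2^{38}$, so that $d\geq2^{37}$ by (\ref{eqn_simple}). If $d_*<2^{37}$, then $\Lambda=0$ and $\Psi=d_*<2^{37}$, and the lemma is trivial for suitable constants. Assume therefore $d_*\geq2^{37}$.

\medskip\noindent\textbf{The scales.} Let $T$ be the largest power of two with $T\leq2^{-36}d_*$. Then
\begin{align}\label{eqn_T}
T\geq2,\qquad T\geq2^{-37}d_*,\qquad \frac{T}{\eps^2\kappa}\leq2^{-36}e^{-\Lambda}.
\end{align}
Let $M$ be the least power of two with $200e^{-\phi(M)}\leq\eta$. Since $\phi(2)<4$, we have $M\geq4$. By minimality and (\ref{eqn_double}),
\[
\phi(M)\leq4\phi(M/2)\leq4\log(12000/\eps)\leq60L .
\]
Thus Lemma~\ref{lem_calc}(a) applies to every $1\leq m\leq M$. In particular $M\leq120d_0$, and so $d\geq1536\max\{T,M\}$.

Fix a half $J$ and a sign $\pm$. Let $I=\log_2\min\{T,M\}\geq1$. Using Lemma~\ref{lem_sandwich}, define
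\[
Y_0=0,\qquad Y_i=X^\pm_{2^i}\quad(1\leq i<I),\qquad Y_I=X^\pm_M .
\]
For all $0\leq i\leq I$ we have $\|Y_i-X\|\leq200\sqrt R\,e^{-\phi(2^i)}$. For $i=0$ this follows from $\|X\|\leq\sqrt R$. Let $u_{ij}$ be the value in bin $j$ of $Y_i-Y_{i-1}-E^*(Y_i-Y_{i-1})$. With $m=2^i$ and $1\leq i\leq I$, (\ref{eqn_double}) gives
\[
E^*(u_{ij}^2)\leq400^2Re^{-2\phi(m/2)}\leq400^2Re^{-\phi(m)/2}.
\]

\medskip\noindent\textbf{One scale.} Apply Lemma~\ref{lem_trim} with
\[
t=t_i=\frac Tm,\qquad \tau_i=\frac{\eta\kappa}{mT},\qquad z_j=\frac{u_{ij}}{\tau_i},\qquad v=\frac{400^2\kappa\,e^{-\phi(m)/2}}{\tau_i^2}.
\]
The degree of $z_j$ is at most $256m$, except when $i=I$ and $M>T$. In that case it is at most $256M$ and $t_i=1$. In all cases, $6t_i$ times the degree is at most $1536\max\{T,M\}\leq d$.

Next, $m^3e^{-\phi(m)/4}\leq m^3e^{-m/4}\leq87$ and $400^2\cdot60^2\cdot87<2^{36}$. By (\ref{eqn_T}),
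\[
\frac vt=400^2\cdot60^2\,m^3e^{-\phi(m)/2}\,\frac{T}{\eps^2\kappa}\leq e^{-\Lambda-\phi(m)/4}\leq e^{-m\Gamma_m/4}\leq1 .
\]
Hence (\ref{eqn_trim}) fails at this scale with probability at most $18e^{-T\Gamma_m/4}$.

There are two halves, two signs, and $I\leq\log_2T\leq2e^{T/8}$ scales. Since $\Gamma_m\geq\max\{1,\Gamma/121\}$, the total failure probability is at most $144e^{-T\Gamma/968}\leq144e^{-c\Psi}$. Assume from now on that none of these failures occurs.

\medskip\noindent\textbf{Adding the scales.} For the fixed half and sign, let $H_i=\{j\in J:|u_{ij}|>\tau_i\}$ and $H=\bigcup_iH_i$. Then $|H|\leq\sum_i2t_i\leq2T$. Each $j\in H\setminus H_i$ has $|u_{ij}|\leq\tau_i$, so
\[
\Big|\sum_{j\in J\setminus H}u_{ij}\Big|\leq(4t_i+2T)\tau_i\leq4T\tau_i=4\eta\kappa\,2^{-i}.
\]
Write $X_j$ and $X^\pm_{M,j}$ for the values in bin $j$. Summing over $i$ gives
\[
\Big|\sum_{j\in J\setminus H}\left(X^\pm_{M,j}-E^*(X^\pm_M)\right)\Big|\leq4\eta\kappa .
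\]
Let $\mu=R(1-e^{-\lambda})$. By the choice of $M$, $|E^*(X_M^\pm)-\mu|\leq\eta R$. On $J\setminus H$ we use $X_j\leq X^+_{M,j}$ for the upper bound and $X_j\geq X^-_{M,j}$ for the lower bound, each with its own set $H$. On $H$ we use $|X_j-\mu|\leq1$. This yields
\[
\Big|\sum_{j\in J}(X_j-\mu)\Big|\leq2T+\eta R|J|+4\eta\kappa .
\]
Adding the two halves, $|N_{mat}-k\mu|\leq4T+9\eta\kappa\leq10\eta\kappa=\eps Rk/6$. This proves (\ref{eqn_mat}).

For (\ref{eqn_emp}), color all $f$ keys red, so that the number of matched bins becomes $k-N_{emp}$. Repeat the argument with the same $T$, $M$ and $\Lambda$, with $1$ in place of $R$, and with $\kappa=k$. Increasing $\kappa$ preserves (\ref{eqn_T}), so the same probability bound holds.

\section{Proof of Lemma~\ref{lem_indep}}\label{app_indep}

We reveal $h_0$ in stages. First reveal the values of all keys that are not blue. This determines a window $[0,2y)$ in each bin whose first red point is at some $y\leq\min\{m,\lambda\}/2$. For a blue key outside the windows, reveal its value. For a blue key inside a window, reveal the window and its position modulo $y$. We now know which bins are active and which are selected. Finally, reveal the exact values in all bins that are not selected. Call this information $\mathcal F$.

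Given $\mathcal F$, only the signs in the selected bins are unknown, and under $h_0$ they are independent and fair. Since $g$ is odd, the votes are also independent and fair. Hence $h_0$ can be generated by drawing independent fair votes and then drawing the signs of each group uniformly given its vote. The function $h$ is generated in the same way, except for the joint law of the votes.

Fix at most $d$ keys, and condition on $\mathcal F$. If no bins are selected, then $h=h_0$. Otherwise, call a group \emph{exposed} if, in one of its bins, all $m$ signed keys are among the fixed keys. At most $t=\lfloor d/m\rfloor$ groups are exposed.

A proper subset of $m$ independent fair signs is independent of their product. In a group that is not exposed, the signs of the fixed keys are therefore independent of all the parities, and their law does not depend on the vote. The votes of the exposed groups are independent and fair under $h$, because the corresponding rows of $A$ are linearly independent. Thus the values of the fixed keys have the same conditional law under $h$ as under $h_0$. Averaging over $\mathcal F$ shows that they are independent and uniform.

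\section{Proof of Lemma~\ref{lem_bias}}\label{app_bias}

Put $\kappa=Rk$ and $w=\min\{m,\lambda\}$.

\medskip\noindent\textbf{There are enough active bins.} Since $R\leq1/2$, a bin is active in the Poisson model with probability
\[
\int_0^{w/2}Re^{-Ry}\,e^{-2(1-R)y}\frac{(2(1-R)y)^m}{m!}\,dy\geq Re^{-m}\frac{(w/2)^{m+1}}{(m+1)!}\geq\frac R2e^{-m}\left(\frac{w}{2m}\right)^{m+1}\geq R\alpha^{-6m}.
\]
Here we used $(m+1)!\leq2m^{m+1}$, $\alpha\geq e$ and $w/(2m)\geq\alpha^{-2}$. In that model, the number of active bins in the larger half is binomial with mean at least $\kappa\alpha^{-6m}/2\geq2n_0$. By the Chernoff bound and Lemma~\ref{lem_poisson},
\begin{align}\label{eqn_active}
\PP(\text{fewer than $n_0$ bins are active})\leq9e^{-n_0/4}\leq9e^{-\eps\kappa/4}.
\end{align}

\medskip\noindent\textbf{The effect of one vote.} Consider a group with independent fair signs. Let $\chi_1,\dots,\chi_g$ be its parities, $V$ its vote, and $W$ its number of matched bins. Bin $j$ is matched exactly when all its signs are $+1$. This has probability $2^{-m}$ and forces $\chi_j=1$. Since $E(V)=0$,
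\[
E(WV)=2^{-m}\sum_jE(V\mid\chi_j=1)=2^{-m}\sum_jE(\chi_jV)=2^{-m}E\Big|\sum_j\chi_j\Big|\geq2^{-m}\frac{\sqrt g}{2}.
\]
The last step uses $E|S|\geq(ES^2)^{3/2}/(ES^4)^{1/2}$ for $S=\sum_j\chi_j$, where $ES^2=g$ and $ES^4\leq3g^2$. Since $\PP(V=-1)=1/2$,
\[
E(W\mid V=-1)=E(W)-E(WV),\qquad Var(W\mid V=-1)\leq2\,Var(W)\leq g/2 .
\]

\medskip\noindent\textbf{The effect of all votes.} The event $\xi=0$ has probability $2^{-r}$ and is independent of $h_0$. Condition on it, and on a value of $\mathcal F$ (Appendix~\ref{app_indep}) with at least $n_0$ active bins. Let $Z=N_{mat}(h_0)-N_{mat}(h)$. The old signs and the new signs are conditionally independent, as are the groups. By (\ref{eqn_n}) and $\sqrt g\leq\gamma/\eps$,
\[
E(Z)\geq\frac{n2^{-m}\sqrt g}{2}\geq\frac{n_02^{-m}}{4\sqrt g}\geq\frac{\alpha^{5m}2^{-m}}{4}\,\eps\kappa\geq4\eps\kappa,\qquad Var(Z)\leq\frac{3ng}{4}\leq\kappa .
\]
By Chebyshev's inequality, $Z>2\eps\kappa$ except with conditional probability $1/(4\eps^2\kappa)$.

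The function $h_0$ is $d'$-wise independent for every $d'$. By Theorem~\ref{thm_upper}, $\Rh(h_0)\leq(1+\eps)R$ except with probability $Ce^{-c\eps^2\kappa}$. No key changes its bin, so $h$ and $h_0$ have the same $N_{emp}$. When both events hold,
\[
\Rh(h)=\Rh(h_0)-\frac{Z}{k-N_{emp}}<(1+\eps)R-2\eps R=(1-\eps)R .
\]
Given $\xi=0$, these two exceptional probabilities and (\ref{eqn_active}) sum to at most $C/(\eps^2\kappa)$.

\section{Proof of Corollary~\ref{cor_main}}\label{app_cor}

(a) Suppose $d\geq Cd_0+K\log(1/\delta)$. Then $\Psi\geq d_*\geq K\log(1/\delta)$, and Theorem~\ref{thm_upper} gives $p(d)\leq\delta$.

Conversely, suppose $p(d)\leq\delta$. The second claim of Theorem~\ref{thm_lower} gives $d\geq d_0/26$, and the first gives $\Psi\geq c\log(1/\delta)$. By (\ref{eqn_simple}), $\Gamma\leq6e^{\Lambda/2}$. Hence
\[
\Psi\leq6\sqrt{d_*\,\eps^2Rk}\leq6\sqrt{2Kd\log(1/\delta)},
\]
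and so $d=\Omega(\log(1/\delta))$.

(b) Let $\kappa=Rk$, and let $q(x)$ be the probability that $(\Rh-R)^2>xR^2/\kappa$. This is the failure probability for $\eps=\sqrt{x/\kappa}$. For $1\leq x\leq\kappa/4$ we have $\eps\leq1/2$ and $d_0\leq d_1$. If $d/d_1$ is at least a large constant, Theorem~\ref{thm_upper} gives
\[
q(x)\leq Ce^{-cx}\quad(x\leq d),\qquad q(x)\leq Ce^{-cd}(d/x)^{cd/d_1}\leq Ce^{-cd}(d/x)^2\quad(x>d).
\]
In both cases $q(x)=O(x^{-2})$. Moreover, $q$ is nonincreasing and vanishes for $x\geq16\kappa$. Therefore
\[
E(\Rh-R)^2=\frac{R^2}{\kappa}\int_0^\infty q(x)\,dx=O(1/k).
\]
For the other direction take $\eps=k^{-1/4}$, so that $d_0\geq d_1/4$. If $d<d_1/104$ and $k$ is large, Theorem~\ref{thm_lower} gives a function whose error exceeds $Rk^{-1/4}$ with probability at least $1/2$.

\section{Proof of Lemma~\ref{lem_finite}}\label{app_finite}

As in Appendix~\ref{app_counts}, we may assume $d_*\geq2^{37}$. Let the variables $U_x$ be independent and uniform on $[0,1)$, independent of $h$, and put $\tilde h(x)=(h(x)+U_x)/Q$. Then $\tilde h$ is $d$-wise independent, and Lemma~\ref{lem_counts} applies to it.

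The two functions have the same $N_{emp}$. Their values of $N_{mat}$ differ by at most $Z$, the number of values of $h$ taken by two or more keys of $S_1\cup S_2$. Let $s=\lceil d_*/24\rceil$, so that $2s\leq d$. If $Z\geq s$, there are $s$ disjoint colliding pairs of keys. Hence
\[
\PP(Z\geq s)\leq(f^2/Q)^s\leq f^{-s}\leq e^{-\Psi/120},
\]
where the last step uses $\Gamma\leq1+3\Lambda\leq5\log f$.

If $Z<s$, then $Z\leq d_*/24\leq\eps Rk/24$. The deviation in (\ref{eqn_mat}) then grows to at most $5\eps Rk/24$. Since $1-e^{-\lambda}>5/8$, this is still a relative error of at most $\eps/3$, and the proof of Theorem~\ref{thm_upper} applies unchanged.

\end{document}
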